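\documentclass[12pt,draftclsnofoot,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cm}{C^{\max}}
\allowdisplaybreaks

\begin{document}

\title{\huge The Price of Grant-Free Status Sampling and Updating for Age of Information in the Internet of Things}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy-limited Internet of things (IoT) devices must send their status updates when their channels are good, but collecting all channel states at a scheduler is costly. In this paper, the loss in age of information (AoI) caused by removing the scheduler is determined. A system is considered in which $K$ heterogeneous devices share a collision channel, the fading is i.i.d. over time with known statistics, and each device pays for sampling and transmitting from its own average energy budget. For fading that is independent across devices, every centralized policy is converted into a grant-free protocol that uses idle/success/collision feedback and meets the same budgets. For every $K$, a device with average AoI $a$ under the centralized policy obtains at most $(e+\eps)a+O(\eps^{-20})$. The worst-case ratio between the optimal grant-free and centralized total AoI is then shown to converge to exactly $e$ as $K\to\infty$. The limit is the same whether a device hears only its own acknowledgments or learns the entire past of the network, and it is attained under Rayleigh fading. For fading that is arbitrarily correlated across devices, the worst-case ratio is shown to be $\Theta(\sqrt K)$.
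\end{abstract}

\section{Introduction}

Real-time Internet of things (IoT) applications need fresh information about physical processes, and this freshness is commonly measured by the \emph{age of information} (AoI) \cite{kaul}. For a battery-powered device, both producing and sending a status packet consume energy. Zhou and Saad \cite{zhou} formulated the resulting joint sampling and updating problem over fading channels. In their multi-device solution, every device reports to the destination in every slot, and the destination then grants the channel to one device. They left open the design of \emph{grant-free} protocols, in which a device transmits on the basis of its own channel without asking first.

The related literature falls into two groups. The first group assumes a scheduler. The work in \cite{kadota} gives constant-factor policies for broadcast networks. The work in \cite{tang} treats fading and power constraints, and proves asymptotic optimality when the bandwidth grows with the number of devices. Separate sampling and transmission budgets for a single source are studied in \cite{banerjee}.

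The second group studies random access. With $K$ identical devices, slotted ALOHA has a per-device AoI of about $eK$, against $K/2$ for round robin \cite{kaulyates}. Age thresholds reduce this to $1.4169K$ with private acknowledgments \cite{yavascan} and to $eK/2$ with collision feedback \cite{chen}. Feedback-free access is studied in \cite{zhu}. When no device has to wait for a good channel, the devices can even settle into a collision-free schedule \cite{tan}. For throughput, Qin and Berry \cite{qin} showed that channel-aware ALOHA retains a fraction $1/e$ of the centralized value in large symmetric networks.

These works do not determine the cost of grant-free access in the model of \cite{zhou}. There, the devices differ in their channels, costs, and budgets, and the centralized optimum has no known closed form. A collision wastes energy and lets an already paid-for sample grow old. Moreover, AoI depends on the spacing of the deliveries, so a throughput guarantee is not enough. Regular spacing calls for state-dependent retransmissions, which couple the devices and can give the network several operating points \cite{yavascan}.

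The main contribution of this paper is a tight comparison between the best grant-free protocol and the best centralized policy over all such networks. Throughout, the fading is i.i.d. over time and its statistics are known. Our results are as follows.
\begin{itemize}
\item For channels that are independent across devices, we convert any centralized policy into a grant-free protocol with the same energy budgets and with idle/success/collision feedback. The AoI of \emph{every} device grows by a factor of at most $e+\eps$, plus a constant that depends only on $\eps$. The analysis rests on an exact conditional independence property of the protocol and uses no decoupling assumption.

\item For the total AoI with independent channels, we prove that the worst-case ratio tends to $e$ as $K\to\infty$. One private acknowledgment per transmission suffices to attain this limit. Full knowledge of all past channels and actions does not improve it, even for identical devices under Rayleigh fading.

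\item For channels that may be correlated across devices, we prove that the worst-case ratio is $\Theta(\sqrt K)$. Thus, the constant-factor guarantee cannot hold without some restriction on the dependence between devices.
\end{itemize}

Several ingredients are borrowed. The relaxation is Whittle's \cite{whittle}. Running simulated single-device policies is in the spirit of \cite{hong}. Pausing while others transmit is familiar from the IEEE 802.11 backoff rule \cite{bianchi}. The proof for private acknowledgments uses the usual finite-horizon mean-field method (see, e.g., \cite{benaim}), and the converse uses the classical $1/e$ bound for ALOHA. All the facts that we need from these methods are proved here.

Section II presents the model and the results for independent channels. Section III treats correlated channels, and Section IV concludes. The proofs are in the Appendix.

\section{Grant-Free Sampling and Updating Control for Independent Channels}

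\subsection{System Model}

\subsubsection{Monitoring Model}
Devices $k=1,\dots,K$ report to one destination in slots $t=1,2,\dots$. The channel vectors $(h_1(t),\dots,h_K(t))$ are i.i.d. over time. In this section, their components are also independent. In slot $t$, device $k$ chooses a sampling action $s_k(t)\in\{0,1\}$ and an updating action $u_k(t)\in\{0,1\}$, and spends
\[
s_k(t)C_{s,k}+u_k(t)C_{u,k}(h_k(t)).
\]
The costs are finite and nonnegative, and the channel laws are arbitrary. A transmission is \emph{delivered} if no other device transmits in the same slot. Its energy is spent in either case.

Let $\varphi_k(q)$ be the integral over $[0,q]$ of the quantile function of $C_{u,k}(h_k)$. This function is convex, non-decreasing, and continuous on $[0,1)$, with $\varphi_k(0)=0$. A device that transmits with probability $q$, given the past, spends at least $\varphi_k(q)$ on average. Equality holds if it uses its cheapest channel states, with ties broken at random. In the protocols of this section, ``transmit with probability $q$'' always refers to this rule.

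\subsubsection{Age of Information Model}
As in \cite{zhou}, sampling and transmitting take one slot each, and a new sample replaces the stored one. The AoI of device $k$ at the destination is therefore $A_k(t)=t-g$, where $g$ is the latest slot such that device $k$ sampled in slot $g$ and had a delivery in some slot $d$ with $g<d<t$. We set $g=0$ if there is no such slot. Unlike \cite{zhou}, we do not cap the AoI, since a fixed cap makes all policies equivalent as $K\to\infty$.

We call an interval of slots \emph{stale} for device $k$ if it contains no sample followed, in a strictly later slot of the interval, by a delivery. Then
\begin{equation}\label{eq:stale}
A_k(t)=1+\#\{1\le x<t:\ [t-x,t-1]\text{ is stale}\}.
\end{equation}
In particular, additional samples or deliveries never increase the AoI.

\subsection{Problem Formulation and Relaxation}

\subsubsection{Problem Formulation}
For a policy $\pi$, let
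\[
\bar A_k(\pi)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E A_k(t),\qquad
\bar A(\pi)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{k=1}^K\E A_k(t).
\]
The policy is \emph{feasible} if the average energy of each device $k$, defined in the same way, is at most its budget $\Cm_k>0$.

\begin{definition}
A \emph{centralized} policy may use all current and past channel states and all past actions. Under a \emph{grant-free} policy, a device may use only its own current and past channel states, its own past actions, and feedback about past slots. Both kinds of policy may use randomness that is independent of the channels. The feedback is one of the following:
\begin{enumerate}[label=\Alph*)]
\item $\mathsf{ack}$: a device learns whether its own transmissions were delivered;
\item $\mathsf{ter}$: all devices learn whether each slot was idle, a success, or a collision;
\item $\mathsf{full}$: all devices learn all past channel states and actions.
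\end{enumerate}
\end{definition}

The randomness may be shared, although the protocols in this section use only private randomness. For feedback $\mathsf f$, the \emph{price of grant-free access} is
\begin{equation}\label{eq:price}
\Gamma_K^{\mathsf f}\triangleq\sup\ \frac{\inf\{\bar A(\pi):\pi\text{ feasible and grant-free with feedback }\mathsf f\}}{\inf\{\bar A(\pi):\pi\text{ feasible and centralized}\}}.
\end{equation}
The supremum is over all costs, budgets, and independent channel laws of $K$ devices. Clearly, $\Gamma_K^{\mathsf{full}}\le\Gamma_K^{\mathsf{ter}}\le\Gamma_K^{\mathsf{ack}}$.

\subsubsection{Relaxation}
A \emph{single-device policy} controls one device that has the channel to itself.

\begin{definition}
A \emph{relaxed solution} consists of a feasible single-device policy for each $k$ and horizons $T_i\to\infty$. Along these horizons, the expected average AoI and updating rate of device $k$ converge to finite limits $a_k$ and $r_k$, with $\sum_kr_k\le1$.
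\end{definition}

\begin{lemma}\label{lem:relax}
\begin{enumerate}[label=\Alph*)]
\item Under any policy, let $n$ be the number of deliveries, or the number of samples, of device $k$ in $[1,T]$. Then $\frac1T\sum_{t\le T}\E A_k(t)\ge T/(2(\E n+1))$.
\item Every feasible centralized policy $\pi$ with $\bar A(\pi)<\infty$ yields a relaxed solution with $a_k\le\bar A_k(\pi)$ and $\sum_ka_k\le\bar A(\pi)$.
\item Every relaxed solution satisfies
\begin{equation}\label{eq:basic}
\sum_k\frac1{a_k}\le2,\qquad \sum_ka_k\ge\frac{K^2}2,\qquad \frac{C_{s,k}}{2a_k}+\varphi_k\Big(\frac1{2a_k}\Big)\le\Cm_k.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

Our protocols start from an arbitrary relaxed solution. Their input is therefore a set of $K$ single-device policies coupled by one linear constraint, and the joint control problem need not be solved.

\subsection{Structural Analysis and Algorithm Design}

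From now on, $1/\eps$ is an integer, $\eps$ is smaller than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants. Each device is given a time scale $\tau_k\ge\max\{a_k,\eps^{-3}\}$, and we set
\begin{equation}\label{eq:par}
\delta_k\triangleq\frac1{\eps^2\tau_k},\qquad \gamma_k\triangleq\frac{\eps}{\tau_k},\qquad H_k\triangleq\frac{\tau_k}{\eps^2}.
\end{equation}

\subsubsection{Regularity Properties}
A single-device policy may transmit with probability one in some slots and may have a long memory. We first remove both features at a small cost in AoI.

\begin{definition}
A \emph{script} is a Markov chain with kernel $P$ and invariant law $\mu$, each step of which emits an action $(s,u)$. We write $q(x)$ for the probability that $u=1$ from state $x$. For the chain started from $\mu$, $\zeta$ is the probability that $s=1$, and $f(n)$ is the probability that the first $n$ steps are stale when every $u=1$ counts as a delivery. We set $f(0)=1$.
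\end{definition}

\begin{lemma}\label{lem:script}
Given a relaxed solution, each device $k$ has a script with the following properties:
\begin{enumerate}[label=\Alph*)]
\item $q_k(x)\le\delta_k$ and $\varphi_k(q_k(x))\le\eps^{-2}\Cm_k$ for every $x$.
\item After each step, with probability $\gamma_k$ and independently of everything else, the state is \emph{redrawn} from $\mu_k$. Samples with no redraw between them are at least $\eps\tau_k$ steps apart.
\item $\mu_k(q_k)\le r_k$, $\zeta_k\le1/(\eps\tau_k)$, and $C_{s,k}\zeta_k+\mu_k(\varphi_k\circ q_k)\le\Cm_k$.
\item $\sum_{n\ge0}f_k(n)\le(1+O(\eps))\tau_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsubsection{Algorithm Design}
In Algorithm~\ref{alg}, each device follows its script, but a step counts only if \emph{no other device transmits}. This rule applies to silent steps as well as to transmissions. Interference then slows a script down without changing the law of its sequence of steps, so congestion does not drive the devices toward their aggressive states. Ternary feedback suffices: a silent device checks for an idle slot, and a transmitting device checks for a success.

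\begin{algorithm}[!t]
\caption{Grant-Free Sampling and Updating at Device $k$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Draw $X_k$ from $\mu_k$. Slots whose index is a multiple of $1/\eps$ are \emph{backup slots}, and the others are \emph{main slots}.
\State \textbf{In a backup slot:} Sample with probability $1/(4\tau_k)$ and, independently, transmit with probability $1/(4\tau_k)$. Leave $X_k$ unchanged.
\State \textbf{In a main slot:} Sample if a step with $s=1$ was completed in the previous main slot. Transmit with probability $q_k(X_k)$, and let $u$ be the resulting action.
\State \textbf{After a main slot:} If no other device transmitted, \emph{complete a step}: draw $s$ and the next state from the script, conditionally on $X_k$ and $u$. Otherwise, leave $X_k$ unchanged.
\end{algorithmic}
\end{algorithm}

The backup slots control the tail of the AoI. Let $F_{k,t}(x)$ be the probability that the last $x$ main slots before slot $t$ exist and are stale for device $k$, counting only the actions in main slots. We set $F_{k,t}(0)=1$.

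\begin{lemma}\label{lem:backup}
Whatever the devices do in the main slots, $\E A_k(t)=O(\tau_k/\eps)$ and
\begin{equation}\label{eq:backup}
\E A_k(t)\le\frac1{1-\eps}\sum_{0\le x\le H_k}F_{k,t}(x)+O(\eps\tau_k).
\end{equation}
Moreover, device $k$ meets its budget if its average energy per main slot is at most $(1+\eps/2)\Cm_k$.
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Over the main slots, $\boldsymbol X=(X_1,\dots,X_K)$ is a Markov chain. Define
\[
W(\boldsymbol X)\triangleq\prod_j\frac1{1-q_j(X_j)},\qquad b_k(\boldsymbol X)\triangleq\prod_{j\ne k}(1-q_j(X_j)).
\]
Here, $1/W$ is the probability of an idle slot, and $b_k$ is the probability that device $k$ completes a step. The coordinates of $\boldsymbol X$ are dependent. However, if the slots are placed in continuous time at rate $W$, then the idle slots form a Poisson process, and the devices are \emph{exactly independent given that process}. This leads to the following lemma.

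\begin{lemma}\label{lem:freeze}
Suppose that $\tau_j\ge\eps^{-20}$ for all $j$. Then the law of $\boldsymbol X$ converges in total variation to an invariant law $\nu$, and:
\begin{enumerate}[label=\Alph*)]
\item $\E_\nu[b_k\,g(X_k)]=\E_\nu[b_k]\,\mu_k(g)$ for every bounded $g$.
\item The idle probability $\sigma\triangleq\E_\nu[1/W]$ satisfies $1/\sigma\le e+O(\eps)$ and $\E_\nu|1/W-\sigma|=O(\eps^5)$.
\item The law of $X_k$ under $\nu$ is within $O(\eps^5)$ of $\mu_k$ in total variation.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The bounds in Lemma~\ref{lem:freeze} depend neither on $K$ nor on how widely the time scales $\tau_k$ differ. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let the channels be independent across devices. For every $K$ and every relaxed solution, Algorithm~\ref{alg} with $\tau_k=\max\{a_k,\eps^{-20}\}$ is feasible, uses only ternary feedback, and achieves
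\begin{equation}\label{eq:main}
\bar A_k\le(e+O(\eps))\max\{a_k,\eps^{-20}\}\qquad\text{for every device }k.
\end{equation}
In particular, for every feasible centralized policy $\pi$ with finite AoI, \eqref{eq:main} is achievable with $\bar A_k(\pi)$ in place of $a_k$. Moreover, $\Gamma_K^{\mathsf{ter}}\le e+O(K^{-1/21})$.
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Theorem~\ref{thm:main} applies to the whole region of achievable AoI vectors. It therefore covers weighted sums and worst-device objectives as well as the total AoI. The additive constant is large, and we have not optimized its exponent. For small networks, using the backup rule in every slot with $\tau_k=a_k$ already gives $\bar A_k\le12a_k$ (see Appendix C).

\subsubsection{Effects of Feedback}
Algorithm~\ref{alg} requires every device to listen after every main slot. We next show that, for the total AoI of a large network, a device needs to listen only after its own transmissions. The modified protocol replaces the idle indication by a private coin and periodically redraws some of the states.

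\begin{theorem}\label{thm:ack}
For channels that are independent across devices, $\limsup_{K\to\infty}\Gamma_K^{\mathsf{ack}}\le e$.
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

Unlike Theorem~\ref{thm:main}, this result gives no per-device bound and no useful convergence rate. In the other direction, no amount of feedback can improve the constant.

\begin{theorem}\label{thm:conv}
Let the channels be independent and identically distributed across devices. Suppose that the updating cost $c=C_u(h)$ has a fixed law with $\PP(c=0)=0$ and $\PP(c\le y)>0$ for all $y>0$. Then there are a common sampling cost and a common budget, depending on $K$, such that as $K\to\infty$:
\begin{enumerate}[label=\Alph*)]
\item some feasible centralized policy has $\bar A\le(1/2+o(1))K^2$;
\item every feasible grant-free policy with full feedback has $\bar A\ge(e/2-o(1))K^2$.
\end{enumerate}
The same conclusions hold for suitable two-state channels whose law depends on $K$.
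\end{theorem}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

The hypothesis holds for Rayleigh fading with the cost $C_u(h)\propto1/h$ used in \cite{zhou}. Combining Theorems~\ref{thm:ack} and \ref{thm:conv} gives the exact limit.

\begin{corollary}
For channels that are independent across devices,
\[
\lim_{K\to\infty}\Gamma_K^{\mathsf{ack}}=\lim_{K\to\infty}\Gamma_K^{\mathsf{ter}}=\lim_{K\to\infty}\Gamma_K^{\mathsf{full}}=e.
\]
\end{corollary}

Thus, heterogeneous devices, sampling costs, and the energy lost in collisions add nothing to the worst-case factor that contention alone imposes.

\section{Grant-Free Sampling and Updating Control for Correlated Channels}

Nearby devices may experience common shadowing or blockage. We now allow an arbitrary joint law for $(h_1(t),\dots,h_K(t))$, still i.i.d. over time. Let $\widetilde\Gamma_K^{\mathsf f}$ be the supremum in \eqref{eq:price} over this larger class of networks.

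\begin{theorem}\label{thm:corr}
For every $K$ and every $\mathsf f\in\{\mathsf{ack},\mathsf{ter},\mathsf{full}\}$,
\[
\sqrt K/8\ \le\ \widetilde\Gamma_K^{\mathsf f}\ \le\ O(\sqrt K).
\]
The lower bound holds with two-state channels. The upper bound is achieved by a protocol that uses shared randomness and no feedback.
\end{theorem}
\begin{IEEEproof}See Appendix H.\end{IEEEproof}

An unknown number of contenders is known to cause a logarithmic loss in contention resolution \cite{bender}. Here, the energy budgets make the loss polynomial. A device with a good channel cannot tell whether it is alone or whether every channel is good. It must either pass up most of its opportunities or spend its budget on collisions.

\section{Conclusion}

In this paper, we have determined the worst-case cost of removing the scheduler from joint status sampling and updating over i.i.d. block fading. For independent channels, the ratio of the total AoI tends to $e$, both with private acknowledgments and with full feedback. With ternary feedback, the factor $e+\eps$ holds for each device in every network, up to an additive constant. For arbitrarily correlated channels, the ratio is $\Theta(\sqrt K)$. The exact ratio for finite $K$, a per-device guarantee with private acknowledgments, and fading with memory remain open.

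\appendices
\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:relax}}

The AoI $A_k(t)$ is at least the time since the last delivery before $t$, and at least the time since the last sample before $t$, where slot $0$ counts as both. The $n$ events divide $[1,T]$ into at most $n+1$ runs, and a run of length $x$ contributes at least $x^2/2$. Hence $\sum_{t\le T}A_k(t)\ge T^2/(2(n+1))$, and Jensen's inequality gives A).

For B), device $k$ simulates the other channels, runs $\pi$, and executes its own samples and its own collision-free transmissions. Its AoI process has the same law as under $\pi$, and it spends no more energy. Choose horizons along which all the averages converge. The updating rates sum to at most one, because $\pi$ delivers at most one packet per slot.

For C), part A) shows that the updating and sampling rates are asymptotically at least $1/(2a_k)$ along $T_i$. This gives the first inequality in \eqref{eq:basic}. The second follows by Cauchy--Schwarz, and the third by Jensen's inequality for $\varphi_k$.

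\subsection{Proof of Lemma~\ref{lem:script}}

We omit the index $k$ and put $D=\eps\tau$. Below, $T=T_i-1$, and $o(1)$ refers to $i\to\infty$.

\emph{Step 1 (thinning).} Run the given policy in the background. Keep a sample only if at least $D$ slots have passed since the last kept sample, with slot $0$ counted as one. Keep a transmission only if it carries a kept sample that the destination does not yet have. The latest kept sample is always less than $D$ slots older than the latest original sample, so the AoI grows by at most $D$.

The thinned sequence has at most $T/D$ samples and at most $T/D$ transmissions in $[1,T]$. For any two transmission slots $d<d'$, there is a sample in $[d,d')$. Hence a stale interval contains at most one transmission. By \eqref{eq:stale}, the number $S$ of stale intervals in $[1,T]$ satisfies
\begin{equation}\label{eq:S}
\E S\le(1+\eps+o(1))\tau T.
\end{equation}

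\emph{Step 2 (spreading).} Let $\delta'$ be the largest $q\le\delta$ with $\varphi(q)\le\eps^{-2}\Cm$. By \eqref{eq:basic}, $\delta'\ge1/(2\tau)$. We generate the first $T$ thinned actions anew, replacing each slot by a block of slots. Let $q$ be the conditional probability of transmitting in the original slot, given the earlier thinned actions. Start with $p=q$ and proceed as follows.
\begin{itemize}
\item While $p>\delta'$, play an \emph{extra} slot with transmission probability $\delta'$ and no sample. Set $p\leftarrow0$ if a transmission occurs, and $p\leftarrow(p-\delta')/(1-\delta')$ otherwise.
\item Then play one \emph{regular} slot with transmission probability $p$. In this slot, draw $s$ from its original conditional law, given the earlier thinned actions and whether the block transmitted.
\end{itemize}
The block ends almost surely. It contains one transmission with probability $q$ and none otherwise, so the blocks have the law of the thinned sequence. Every transmission probability $p'$ used in the block is at most $\min\{q,\delta'\}$. Convexity gives $\varphi(p')\le p'\varphi(q)/q$, so the block spends at most $\varphi(q)$ on transmitting. Thus, the expected energy does not increase.

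To count the stale intervals of the expanded sequence, cut it into segments after each transmission. Let segment $l$ contain $x_l$ regular slots and $y_l$ extra slots, and let $\|\cdot\|$ denote the Euclidean norm.

The regular slots of a segment correspond to consecutive original slots, of which only the first and the last can contain a transmission. If $x_l\ge1$, these slots contain at least $x_l(x_l-1)/2+1\ge x_l^2/4$ stale intervals. Hence $\|x\|^2\le4S$.

Let $N_e=\sum_ly_l$. Starting from any extra slot, the number of extra slots up to the end of its segment has conditional mean at most $1/\delta'$. Since $y_l^2\le2(1+\dots+y_l)$, we get $\E\|y\|^2\le2\E N_e/\delta'$. There are two cases.
\begin{itemize}
\item If $\delta'=\delta$, counting transmissions gives $\delta\,\E N_e\le T/D$.
\item Otherwise $\varphi(\delta')=\eps^{-2}\Cm$, and counting energy gives $\E N_e\le(1+o(1))\eps^2T$.
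\end{itemize}
In both cases, $\E\|y\|^2\le(4+o(1))\eps^2\tau T$.

A stale interval with two regular endpoints corresponds to a stale original interval, so there are at most $S$ of these. Every stale interval still contains at most one transmission, and so it meets at most two segments. The number of stale intervals with an extra endpoint is therefore at most
\[
\sum_ly_l\sum_{|l'-l|\le1}(x_{l'}+y_{l'})\le3\|y\|(\|x\|+\|y\|).
\]
By \eqref{eq:S} and Cauchy--Schwarz, the expected number of stale intervals is at most $(1+O(\eps)+o(1))\tau T$. The expanded sequence has at least $T$ slots, so all these upper bounds also hold for its first $T$ slots.

\emph{Step 3 (stationary limit).} Pad these $T$ actions with $(0,0)$ on both sides, and move the origin to a uniform slot in $[1,T]$. By compactness, a subsequence of the resulting laws converges weakly to a stationary law on $(\{0,1\}^2)^{\mathbb Z}$. The bounds on the rates and on the spacing of the samples pass to the limit. So does the bound $\delta'$ on the transmission probability given any finite past. By Fatou's lemma, the stale probabilities $f'(n)$ of the limit satisfy
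\[
a'\triangleq\sum_{n\ge0}f'(n)\le(1+O(\eps))\tau.
\]

For the energy, fix $m$ and let $w$ range over the possible values of the preceding $m$ actions. By Jensen's inequality, the average transmission energy before the limit is at least $\sum_w\PP(w)\varphi(\PP(u=1\mid w))$. This expression passes to the limit, because $\varphi$ is continuous on $[0,\delta']$. Letting $m\to\infty$ and using bounded martingale convergence gives the energy bound in C).

Take the infinite past of the limit process as the state, with law $\mu$ and kernel $P'$. On the null set of states where the bound $\delta'$ or the spacing rule would be violated, let the action be $(0,0)$.

\emph{Step 4 (redrawing).} After each step, redraw the state from $\mu$ with probability $\gamma$. Then $\mu$ remains invariant, and A)--C) hold. If an interval is stale, so are its parts before and after the first redraw, and these parts are independent. Hence
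\[
f(n)\le f'(n)+\gamma\sum_{j=1}^nf'(j)f(n-j).
\]
Summing over $n\le N$ gives $\sum_{n\le N}f(n)\le a'/(1-\gamma a')$ for every $N$. Since $\gamma a'=O(\eps)$, this proves D).

\subsection{Proof of Lemma~\ref{lem:backup}}

By \eqref{eq:basic}, the backup transmission probabilities sum to at most $1/2$. In each backup slot, device $k$ therefore samples with probability $1/(4\tau_k)$ and has a delivery with probability at least $1/(8\tau_k)$, independently across slots. (If every slot is a backup slot, this gives $\E A_k(t)\le4\tau_k+8\tau_k$.)

An interval of length $y$ contains at least $\lfloor\eps y\rfloor$ backup slots. If it is stale, then the first half of them contains no sample or the second half contains no delivery. Thus
\[
\PP(A_k(t)>y)\le3\exp(-\eps y/(16\tau_k)).
\]
The sum of this bound over all $y$ is $O(\tau_k/\eps)$. Its sum over $y>H_k$ is $O(\tau_k\eps^{-1}e^{-1/(16\eps)})=O(\eps\tau_k)$.

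The same interval contains at least $\lfloor(1-\eps)y\rfloor$ main slots, so $\PP(A_k(t)>y)\le F_{k,t}(\lfloor(1-\eps)y\rfloor)$. Since $F_{k,t}$ is non-increasing, the sum over $y\le H_k$ is at most $1+(1-\eps)^{-1}\sum_{x\le H_k}F_{k,t}(x)$. This proves \eqref{eq:backup}.

Finally, \eqref{eq:basic} and convexity show that a backup slot costs at most $\Cm_k/2$ on average. The budget is met because $(1-\eps)(1+\eps/2)+\eps/2\le1$.

\subsection{Proof of Lemma~\ref{lem:freeze}}

From every state, the slot is idle and all devices redraw with probability at least $\prod_j(1-\delta_j)\gamma_j>0$. Hence the chain converges in total variation to a unique invariant law $\nu$.

Given $\boldsymbol X$, the silence of the other devices is independent of the draws of device $k$. Stationarity therefore gives $\E_\nu[b_k(P_kg-g)(X_k)]=0$ for every bounded $g$. This says that the law of $X_k$, weighted by $b_k$, is invariant for $P_k$. By Lemma~\ref{lem:script}B), the only such law is $\mu_k$, which proves A).

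Let $\nu^0=\sigma\nu/W$ be the law of the state in an idle slot, with expectation $\E^0$. Then $\E^0W=1/\sigma$. Since $1/W=b_k(1-q_k)$, part A) shows that the $k$th marginal of $\nu^0$ is
\begin{equation}\label{eq:marg}
\frac{1-q_k(x)}{1-\mu_k(q_k)}\,\mu_k(dx).
\end{equation}
Put $Y=\ln W=\sum_jY_j$, where $Y_j=-\ln(1-q_j(X_j))\in[0,2\delta_j]$. Using \eqref{eq:marg}, $-(1-q)\ln(1-q)\le q$, and $\delta_j\le\eps^{18}$, we obtain
\begin{equation}\label{eq:meanY}
\E^0Y\le\frac{\sum_jr_j}{1-\eps^{18}}\le1+O(\eps).
\end{equation}

\emph{Conditional independence.} Let $R$ be the transition kernel of $\boldsymbol X$. A slot is idle with probability $1/W$. It is a success of device $j$ with probability $\rho_j/W$, where $\rho_j=q_j/(1-q_j)\le2\delta_j$. A collision changes no state. The continuous-time chain with generator $W(R-I)$ has invariant law $\nu^0$, and it can be described as follows.
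\begin{itemize}
\item At each ring of a common Poisson clock of rate one, all devices independently perform a step conditioned on $u=0$.
\item Between rings, device $j$ performs steps conditioned on $u=1$ at rate $\rho_j(X_j)$, which depends only on its own state.
\end{itemize}
Observe the stationary version of this chain at time $0$. Let $Z_0$ be the time since the last ring, and let $Z_1,Z_2,\dots$ be the preceding gaps between rings. These variables are i.i.d. exponential with mean one. Given $Z=(Z_n)$ and the state at a past ring, the devices evolve independently. Each ring redraws $X_j$ with probability $\gamma_j$, so the influence of that past state vanishes as the ring recedes. Therefore, given $Z$, the variables $X_1,\dots,X_K$ are independent.

\emph{Concentration.} Let $m(Z)=\E^0[Y\mid Z]$. Changing $Z_n$ by $z$ changes the law of $X_j$ at the end of that gap by at most $2\delta_j|z|$ in total variation. The $n$ later rings contract this distance by $(1-\gamma_j)^n$. Hence $m$ is Lipschitz in $Z_n$ with constant $\ell_n=4\sum_j\delta_j^2(1-\gamma_j)^n$. By Minkowski's inequality, \eqref{eq:basic}, and \eqref{eq:par},
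\[
\|\ell\|\le4\sum_j\frac{\delta_j^2}{\sqrt{\gamma_j}}=4\eps^{-9/2}\sum_j\tau_j^{-3/2}\le8\eps^{11/2},\qquad \sum_j\delta_j^2\le2\eps^{16}.
\]
If $g$ is $\ell_n$-Lipschitz and $Z_n'$ is an independent copy of $Z_n$, then Jensen's inequality and symmetry give
\[
\E e^{2(g(Z_n)-\E g(Z_n))}\le\E\cosh\big(2\ell_n(Z_n-Z_n')\big)=\frac1{1-4\ell_n^2}\le e^{8\ell_n^2}.
\]
Apply this bound to the increments of the Doob martingale of the bounded variable $m(Z)$. Apply Hoeffding's lemma to $Y-m(Z)$, conditionally on $Z$. Together, these give
\[
\E^0W^2\le\exp(2\E^0Y+v),\qquad v=8\|\ell\|^2+2\sum_j\delta_j^2=O(\eps^{11}).
\]
With \eqref{eq:meanY}, this yields $1/\sigma=\E^0W\le e+O(\eps)$. Since $\E^0W\ge\exp(\E^0Y)$, it also yields
\[
\E^0|\sigma W-1|\le\sqrt{e^v-1}=O(\eps^5).
\]
Now $\E_\nu|1/W-\sigma|=\sigma\,\E^0|1-\sigma W|$, which proves B). The total variation distance between $\nu$ and $\nu^0$ is $\frac12\E^0|\sigma W-1|$, and \eqref{eq:marg} is within $O(\delta_k)$ of $\mu_k$. This proves C).

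\subsection{Proof of Theorem~\ref{thm:main}}

The energy per main slot is bounded, and the right-hand side of \eqref{eq:backup} involves only a finite window. By Lemma~\ref{lem:freeze}, we may thus compute both under $\nu$.

\emph{Energy.} By Lemma~\ref{lem:freeze}A), device $k$ completes a step with $s=1$ in a given main slot with probability $\E_\nu[b_k]\zeta_k\le\zeta_k$. By Lemma~\ref{lem:freeze}C) and Lemma~\ref{lem:script}A), its mean transmission energy is at most $\mu_k(\varphi_k\circ q_k)+O(\eps^3)\Cm_k$. Its energy per main slot is therefore at most $(1+O(\eps^3))\Cm_k$, and Lemma~\ref{lem:backup} gives feasibility.

\emph{AoI.} Consider a window of $x$ main slots, with $1\le x\le H_k$, and put $n=\lceil(1-\eps)\sigma x\rceil$. The steps that device $k$ completes from the start of the window onward have the law of its script, started from its current state. If the window is stale, then one of the following events occurs.
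\begin{enumerate}
\item The first $n$ of these steps are stale. By Lemma~\ref{lem:freeze}C), this has probability at most $f_k(n)+O(\eps^5)$.
\item The number $N$ of steps completed in the window is less than $n$. The difference between $N$ and the sum of $b_k$ over the window is a martingale with variance at most $x$. Since $b_k\ge1/W$, Lemma~\ref{lem:freeze}B) gives $\E(\sigma x-N)^+\le O(\eps^5)x+\sqrt x$. By Markov's inequality, the event has probability $O(\eps^4+\eps^{-1}x^{-1/2})$.
\item A step with $s=1$ is followed by a transmission in the very next main slot, before the sample is ready. This has probability at most $x\zeta_k\delta_k\le\eps^{15}$.
\end{enumerate}
Since $f_k$ is non-increasing, summing over $x$ gives
\[
\limsup_{t\to\infty}\sum_{x\le H_k}F_{k,t}(x)\le1+\frac{\sum_nf_k(n)}{(1-\eps)\sigma}+O\big(\eps^2\tau_k+\eps^{-2}\sqrt{\tau_k}\big)\le(e+O(\eps))\tau_k.
\]
Lemma~\ref{lem:backup} now gives \eqref{eq:main}, and Lemma~\ref{lem:relax}B) gives the statement about $\pi$.

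Finally, $\sum_ka_k\ge K^2/2$ implies $\Gamma_K^{\mathsf{ter}}\le(e+O(\eps))(1+2\eps^{-20}/K)$. Taking $\eps$ of order $K^{-1/21}$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:ack}}

Fix $\eps$ and a relaxed solution, and let $K$ be large in terms of $\eps$ alone. Put $\tau_k=\max\{a_k,\eps K\}$. Then $\sum_k\tau_k\le(1+2\eps)\sum_ka_k$, and $\delta_k\le\delta\triangleq\eps^{-3}/K$. It suffices to achieve a total AoI of $(e+O(\eps))\sum_k\tau_k$.

\emph{The protocol.} Let $1=\Lambda_0<\Lambda_1<\dots<\Lambda_{\eps^{-2}}$ be constants that depend only on $\eps$ and are chosen below. For some consecutive pair $\Lambda=\Lambda_i$, $\Lambda'=\Lambda_{i+1}$, the devices with $\Lambda K<\tau_k\le\Lambda'K$ account for at most a fraction $\eps^2$ of $\sum_k\tau_k$. These devices use only the backup slots. By Lemma~\ref{lem:backup}, their total AoI is $O(\eps)\sum_k\tau_k$.

Call a device \emph{fast} if $\tau_k\le\Lambda K$ and \emph{slow} if $\tau_k>\Lambda'K$. Put
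\[
G=\sum_{j\text{ fast}}\mu_j(q_j)\le1,\qquad \sigma=e^{-G},\qquad N=\lceil\eps^{-5}\Lambda K\rceil.
\]
The fast and slow devices run Algorithm~\ref{alg} with two changes. First, a silent device completes its step with probability $\sigma$, using a private coin. Second, after every $N$ main slots, all fast devices \emph{reset} by independently drawing new states from their laws $\mu_j$. This protocol uses only acknowledgments.

\emph{The load is nearly constant.} In this part, time counts main slots, and $C$ denotes constants that depend only on $\eps$ and $\Lambda$. We claim that, for all $k$ and $t$,
\begin{equation}\label{eq:mf}
\E|b_k(t)-\sigma|\le C(K^{-1/2}+1/\Lambda').
\end{equation}
Let $Q(t)=\sum_{j\text{ fast}}q_j(X_j(t))$. The transmission probabilities of the slow devices sum to at most $\eps^{-2}/\Lambda'$, and $|1-q-e^{-q}|\le q^2$. Hence
\begin{equation}\label{eq:bQ}
|b_k(t)-\sigma|\le|Q(t)-G|+\eta_0,\qquad\eta_0=\delta+K\delta^2+\eps^{-2}/\Lambda'.
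\end{equation}

Measure time from the latest reset, and fix $t<N$. For a fast device $j$, define
\[
\widetilde P_j=(1-\sigma)I+\sigma P_j,\qquad M_j(n)=(\widetilde P_j^{\,t-n}q_j)(X_j(n))\in[0,\delta].
\]
Then $\sum_jM_j(t)=Q(t)$, while $\sum_jM_j(0)$ has mean $G$ and variance at most $K\delta^2$. Given the past, the transition law of $X_j$ is within $\delta_j|b_j-\sigma|$ of $\widetilde P_j$ in total variation. The conditional mean of $M_j(n+1)-M_j(n)$ is therefore at most $\delta^2|b_j(n)-\sigma|$ in absolute value. Let $\xi_j(n)$ be the increment minus its conditional mean. By orthogonality,
\[
\sum_{n<t}\E\xi_j(n)^2=\E\Big(\sum_{n<t}\xi_j(n)\Big)^2\le(\delta+N\delta^2)^2\le C/K^2.
\]

To bound the cross terms, condition on the past and write $M_j(n+1)=U_j+V_jI_j$. Here, $I_j$ indicates that all other devices are silent. The triple $(U_j,V_j,u_j)$ depends only on the draws of device $j$, with $0\le U_j\le\delta$ and $|V_j|\le\delta u_j$. For $j\ne l$, we have:
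\begin{itemize}
\item $\operatorname{Cov}(U_j,U_l)=0$;
\item $|\operatorname{Cov}(U_j,V_lI_l)|\le\E|V_l|\cdot|\operatorname{Cov}(U_j,u_j)|\le\delta^4$;
\item $|\operatorname{Cov}(V_jI_j,V_lI_l)|\le\delta^4$, because the product of these two variables is zero.
\end{itemize}
Thus $|\E\xi_j(n)\xi_l(n)|\le3\delta^4$, and $\E(\sum_{j,n}\xi_j(n))^2\le C/K+3K^2N\delta^4\le C/K$. With \eqref{eq:bQ}, we obtain
\[
\E|Q(t)-G|\le CK^{-1/2}+K\delta^2\sum_{n<t}\big(\E|Q(n)-G|+\eta_0\big).
\]
Since $K\delta^2N\le C$, the discrete Gronwall inequality proves \eqref{eq:mf}. Now choose each $\Lambda_{i+1}$ large in terms of $\eps$ and $\Lambda_i$, and then take $K$ large. The right-hand side of \eqref{eq:mf} is then at most $\eps^8$ for every possible $i$.

\emph{AoI.} Let $k$ be fast or slow. The kernel $\widetilde P_k$ preserves $\mu_k$ and contracts total variation by $1-\sigma\gamma_k$. Each slot adds an error of at most $\delta_k\eps^8$. Hence the law of $X_k(t)$ is always within $\delta_k\eps^8/(\sigma\gamma_k)=O(\eps^5)$ of $\mu_k$.

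Consider a window of $x\le H_k$ main slots in which device $k$ does not reset. Its trajectory there is within $O(\eps^5)+H_k\delta_k\eps^8=O(\eps^4)$, in total variation, of an ideal trajectory. The ideal trajectory starts from $\mu_k$ and completes a step in each slot independently with probability $\sigma$. As in Appendix E, an unready sample occurs in it with probability at most $x\zeta_k\delta_k\le\eps^{-3}\delta$, which is at most $\eps^4$ for large $K$. The window is therefore stale with probability at most
\[
\E f_k(\mathrm{Bin}(x,\sigma))+O(\eps^4).
\]
Since $\sum_{x\ge0}\PP(\mathrm{Bin}(x,\sigma)=n)=1/\sigma\le e$, these probabilities sum to at most $(e+O(\eps))\tau_k$ over $x\le H_k$.

For a fast device, the fraction of slots whose preceding $H_k$ main slots contain a reset is $O(H_k/N)=O(\eps^3)$. Such slots add $O(\eps^3H_k)=O(\eps\tau_k)$ to the time average of \eqref{eq:backup}. Thus $\bar A_k\le(e+O(\eps))\tau_k$ for every fast or slow device.

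\emph{Energy.} As in Appendix E, the transmission energy per main slot is at most $\mu_k(\varphi_k\circ q_k)+O(\eps^3)\Cm_k$. For sampling, let $z(x)$ be the probability that the script emits $s=1$ from state $x$. Let $g(x)$ be the expected number of samples that it emits from $x$ before its first redraw. Lemma~\ref{lem:script}B) gives $0\le g\le1+\eps^{-2}$. Conditioning on the first step gives $z+P_kg-g=\gamma_k\mu_k(g)$, and integrating against $\mu_k$ shows that this constant is $\zeta_k$. Therefore, apart from resets,
\[
\E\big[\one\{\text{a step with }s=1\text{ is completed at }t\}+g(X_k(t+1))-g(X_k(t))\big]\le\sigma\zeta_k+\delta_k\eps^8(2+\eps^{-2}).
\]
Sum over $t$, noting that each reset changes $g$ by at most $1+\eps^{-2}$. The sampling rate per main slot is then at most $\zeta_k+O(\eps^3/\tau_k)$. By \eqref{eq:basic}, $C_{s,k}\le2\tau_k\Cm_k$. The energy per main slot is thus at most $(1+O(\eps^3))\Cm_k$, and Lemma~\ref{lem:backup} gives feasibility.

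All the conditions on $K$ depend only on $\eps$, so $\limsup_K\Gamma_K^{\mathsf{ack}}\le e+O(\eps)$. Letting $\eps\to0$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $y_K$ be the least $y$ with $\PP(c\le y)\ge K^{-1/2}$. The hypotheses give
\begin{equation}\label{eq:sparse}
0<y_K\to0,\qquad\PP(c\le y_K)\ge K^{-1/2},\qquad p_K\triangleq\PP(c\le\sqrt{y_K})\to0.
\end{equation}
We use only \eqref{eq:sparse}. It also holds for the two-state law in which $c=y_K=1/K$ with probability $K^{-1/2}$ and $c=1$ otherwise. Set $C_s=y_K$ and $\Cm=2y_K/K$.

\emph{Proof of A).} Put $m=\lceil K^{3/4}\rceil$. Add simulated devices to bring their number to $N=m\lceil K/m\rceil$, and form groups of $m$ devices. Each group receives a frame of $m$ slots in every cycle of $N$ slots. Its members sample just before the frame. In each slot of the frame, the scheduler serves a uniformly chosen member that is still unserved and has $c\le y_K$, if there is one. Each device spends at most $2y_K$ per cycle, so the policy is feasible.

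While at least $K^{5/8}$ members are unserved, a slot is wasted with probability at most $e^{-K^{1/8}}$. If that many remain at the end of the frame, then at least one such slot was wasted. The expected number left unserved is therefore at most $K^{5/8}+m^2e^{-K^{1/8}}=o(m)$. By symmetry, a device misses its frame with probability $\kappa=o(1)$, independently across cycles. Its average AoI is at most
\[
N/2+m+O(1)+N\kappa/(1-\kappa)=(1/2+o(1))K.
\]

\emph{Proof of B).} Call a transmission \emph{cheap} if $c\le\sqrt{y_K}$. The budgets limit the total rate of all other transmissions to $2\sqrt{y_K}=o(1)$.

Condition on the entire past and on all the randomness of the policy. The action of device $k$ is then a function of $h_k(t)$ alone. The cheap transmissions are thus independent, with probabilities $q_k\le p_K$. With $Q=\sum_kq_k$, the probability that exactly one occurs is at most $Qe^{-(Q-p_K)}\le e^{p_K-1}$. The total delivery rate is therefore at most $\theta=1/e+o(1)$. Lemma~\ref{lem:relax}A) and Cauchy--Schwarz give $\bar A\ge K^2/(2\theta)$, as required.

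\subsection{Proof of Theorem~\ref{thm:corr}}

\emph{Lower bound.} With probability $p=K^{-1/2}$, all channels are good. Otherwise, exactly one uniformly chosen channel is good. A transmission costs $1$ on a good channel and $K$ on a bad one. Sampling is free, and every budget is $1/K$. The centralized policy that always samples and serves a uniformly chosen good device is feasible, and its total AoI is $K(K+1)\le2K^2$.

For a grant-free policy, condition on the past and on its randomness. Let $n$ be the number of devices that would transmit on a good channel. Let $\beta$ be the expected number of transmissions on bad channels. The expected energy in the slot is at least $pn+K\beta$, while the probability of a delivery is at most
\[
p+\frac nK+\beta\le\frac{1+pn+K\beta}{\sqrt K}.
\]
The budgets sum to one, so the total delivery rate is at most $2/\sqrt K$. Lemma~\ref{lem:relax}A) gives $\bar A\ge K^{5/2}/4$, and the ratio is at least $\sqrt K/8$.

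\emph{Upper bound.} Let $\pi$ be a feasible centralized policy with finite AoI. Let $a_k$ be the limits of its average AoI along a common sequence of horizons, so that $\sum_ka_k\le\bar A(\pi)$. By Lemma~\ref{lem:relax}A), there is a horizon $T$ over which every device has sampling and delivery rates at least $1/(4a_k)$ and average energy at most $2\Cm_k$. Choose a uniform slot in $[1,T]$. Let $\boldsymbol h$ be its channel vector, and let $w$ be the device delivered in it, with $w=0$ if there is none. Note that $\boldsymbol h$ has the true channel law.

Let $\bar a=\frac1K\sum_ka_k$. Put device $k$ in class $i$ if $i\ge0$ is the least integer with $a_k\le2^i\bar a$. Class $i$ has at most $2^{1-i}K$ devices. By setting $w=0$ at random, we can arrange that $\PP(w=k)=1/(4\cdot2^i\bar a)$ for each $k$ in class $i$. Define the local quantity $y_k=\PP(w=k\mid h_k)$.

Let $J$ be a set of $n$ devices from one class, and let $r$ be their common value of $\PP(w=k)$. We use two modes, in which only members of $J$ transmit, independently given the channels.
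\begin{itemize}
\item In mode 1, device $j$ transmits with probability $y_j/16$.
\item In mode 2, it transmits with probability $y_j\one\{y_j<n^{-1/2}\}/(2\sqrt n)$.
\end{itemize}
We claim that at least half of the members of $J$ have delivery probability at least $r/(128\sqrt n)$ in one of the two modes.

Put $Y=\sum_{j\in J}y_j$. Since $\sum_{k\in J}\E[Y\one\{w=k\}]\le\E Y=nr$, at least half of the members satisfy $\E[Y\one\{w=k\}]\le2r$. For such a device, $\PP(w=k,Y>8)\le r/4$. There are two cases.
\begin{itemize}
\item Suppose that $\PP(w=k,\ y_k\ge n^{-1/2})\ge r/2$. Then $\PP(y_k\ge n^{-1/2},\ Y\le8)\ge r/4$. On this event, mode 1 delivers a packet of device $k$ with probability at least $1/(32\sqrt n)$.
\item Otherwise, $\E[y_k\one\{y_k<n^{-1/2}\}]\ge r/2$. The transmission probabilities in mode 2 always sum to at most $1/2$, so this mode delivers a packet of device $k$ with probability at least $r/(8\sqrt n)$.
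\end{itemize}
This proves the claim.

Start with $J$ equal to a whole class, remove the devices covered by the claim, and repeat until none remain. The sizes at least halve each time. The family of sets obtained from all classes therefore satisfies
\[
L\triangleq\sum_J\sqrt{|J|}\le\sum_{i\ge0}\frac{\sqrt{2^{1-i}K}}{1-2^{-1/2}}=O(\sqrt K).
\]
In each slot, use the shared randomness to select a set $J$ with probability $\sqrt{|J|}/L$, together with a uniformly chosen mode. Let device $k$ also sample independently with probability $1/(8a_k)$.

Device $k$ transmits with probability at most $y_k/2$. Both its sampling energy and its transmission energy are thus at most half of their averages under $\pi$ on $[1,T]$, so the protocol is feasible. A device in class $i$ has a delivery with probability at least $1/(1024L\,2^i\bar a)$, independently across slots. Since $2^i\bar a\le\bar a+2a_k$,
\[
\bar A_k\le8a_k+1024L(\bar a+2a_k).
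\]
Summing over $k$ gives $\bar A=O(\sqrt K)\bar A(\pi)$, which completes the proof.

\end{document}
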